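# Estimating Markov Scan Models on Narrow Grids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chierichetti, Kumar, and Raghavan model a user's scan of a grid of search results as a Markov chain, and prove that fitting the chain to click trails by maximum likelihood is NP-hard. We study the version treated in their proof: the click and stop probabilities are constants common to all slots, and the transition probabilities and the initial distribution are estimated. For all fixed rational click and stop probabilities in $(0,1)$, we show that (1) on any fixed number $n\ge3$ of rows, the decision problem is complete for the existential theory of the reals; (2) on any fixed number $n\ge2$ of rows, approximating the maximum likelihood within $2^{S^{1-\gamma}}$ is NP-hard for every $\gamma>0$, where $S$ is the instance size, while a factor $2^{O(S)}$ is easy; and (3) on one row, there is a fully polynomial-time approximation scheme. Both hardness results hold for trails of at most two clicks.

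**Keywords.** Click models, Markov chain, Maximum likelihood, Existential theory of the reals

## 1. INTRODUCTION

A search log records where a user clicked, but not where the user looked between clicks. When results are laid out in two dimensions, many routes lead from one click to the next, and a model of the user's scan has to be fitted without knowing which route was taken. Chierichetti, Kumar, and Raghavan [4, Theorem 3] showed that this task is NP-hard on an $n\times m$ grid.

Their theorem leaves three questions. It places no bound on the number of rows, whereas the pages in their experiments have three. It gives no approximation gap. Finally, it does not say whether the problem is in NP.

**The model.** The user walks on the grid according to a Markov chain. At each step the user clicks with probability $p_c$ and stops with probability $p_s$. As in the hardness proof of [4], we fix $p_c,p_s\in(0,1)$, which we take to be rational. Given trails of clicks, we seek the chain and the initial distribution of maximum likelihood.

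**Our contributions.** First, we determine the exact complexity of the problem. It is $\exists\mathbb R$-complete, already on three rows (Theorem 3). Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP, and our problem is not in NP unless the two classes coincide.

Second, we show that on two rows the maximum likelihood is NP-hard to approximate within $2^{S^{1-\gamma}}$ for every $\gamma>0$ (Theorem 6). The size $S$ counts the slots, the clicks, and the distances between consecutive clicks. The exponent of $S$ is optimal, since a factor $2^{O(S)}$ is achievable on every grid (Lemma 10).

Third, we give a fully polynomial-time approximation scheme (FPTAS) for one row (Theorem 11). Thus, unless P = NP, a fixed number of rows admits an FPTAS exactly when that number is one.

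Both reductions use at most two clicks per trail. This is the least possible: with one click per trail, the empirical distribution of the clicks together with the identity chain is optimal.

**Scope of our results.** We do not treat the variants in which the scan must start at the top-left slot, or in which click and stop probabilities are estimated for each object. We also leave open whether exact estimation is NP-hard on one row, and whether it is $\exists\mathbb R$-hard on two.

## 2. RELATED WORK

Earlier work concerns Markov chains with missing observations, the hardness of training hidden Markov models, and real-algebraic problems on Markov chains.

The closest result is the theorem of [4], proved by a reduction from disjoint shortest paths in the grid [6], with up to three clicks per trail. We borrow two ideas from that proof: a pair of clicks rewards short routes, and the initial distribution can be controlled by a mean inequality. Our reductions are otherwise different. Wang, Gloy, and Li [12] infer unobserved actions on result lists. Barsotti et al. [3] and Perets, Kozdoba, and Mannor [9] study chains observed at unknown times, and the resolvent formula for the observed chain that underlies (1) appears in [9].

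Abe and Warmuth [1] prove inapproximability of the same nearly exponential form for training probabilistic automata over a variable alphabet. Terwijn [11] gives cryptographic hardness for hidden Markov models. In our problem there are no emission probabilities to choose, and a click reveals the state.

Chonev [5] and Junges et al. [7] prove $\exists\mathbb R$-hardness of reachability questions for Markov chains with unknown transition probabilities. Zubia and Jansen [13] prove related results for identifiability. Those $\exists\mathbb R$-hardness results use parameters shared between transitions. In our problem the slots have independent parameters, so every dependence must be created by the data. We reduce from the problem ETR-INV of Abrahamsen, Adamaszek, and Miltzow [2]. The potential function in Lemma 4 is an instance of the standard duality for discounted Markov decision processes [10].

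## 3. MODEL AND PROBLEMS

The grid has $n$ rows and $m$ columns, and slot $(i,j)$ lies in column $i$ and row $j$. The top-left slot is $(0,0)$, and $d$ denotes Manhattan distance. A *model* consists of a distribution $\xi$ on the slots and a stochastic matrix $P$ with $P(a,b)=0$ whenever $d(a,b)>1$. The user starts according to $\xi$. At each visit the user clicks with probability $p_c$, independently stops with probability $p_s$, and otherwise moves according to $P$. A *trail* is a nonempty sequence of clicked slots.

Throughout, $p_c,p_s\in(0,1)$ are fixed rationals, and implicit constants may depend on them. Logarithms are natural. Put
$$\theta=(1-p_c)(1-p_s),\qquad G=\sum_{t\ge0}\theta^tP^t=(I-\theta P)^{-1},\qquad K=\Big\lceil\frac2{1-\theta}\Big\rceil .$$
Note that $\theta(K+2)<K$. Summing over the unobserved steps, the trail $(z_1,\dots,z_\ell)$ has probability
$$\frac{p_c^\ell\,p_s}{(1-\theta)(1-p_c)^{\ell-1}}\;(\xi G)(z_1)\prod_{i=1}^{\ell-1}(G-I)(z_i,z_{i+1}).\tag{1}$$
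The likelihood $L(\xi,P)$ of a list of trails is the product of their probabilities.

**Definition 1 (Model estimation problem).** *Given a grid and a list of trails, find a model attaining $L^*=\max L(\xi,P)$. In the decision version, we are also given a rational $\Lambda$ and ask whether $L^*\ge\Lambda$.*

The grid dimensions are in unary, and repeated trails are listed separately. The *size* $S$ is $nm$, plus the number of clicks, plus the sum of the distances between consecutive clicks of each trail. It is polynomially related to the bit length of the grid and the trails.

We first remove $\xi$ from consideration. Define
$$g(a,b)=\theta^{-d(a,b)}G(a,b)=\sum_{j\ge0}\theta^jP^{d(a,b)+j}(a,b)\le\frac1{1-\theta}.$$
For a nonempty multiset $D$ of ordered pairs of distinct slots, let $\Phi(P)=\sum_{(a,b)\in D}\log g(a,b)$.

**Lemma 2.** *Let $\mu$ be a row vector of positive integers indexed by the slots. Take the pairs of $D$ as trails, and add one-click trails until exactly $|D|\mu(z)$ trails start at each slot $z$. There is a rational $C>0$, computable in time polynomial in $S$, such that $L(\xi,P)\le Ce^{\Phi(P)}$ for all models. If $\mu\ge\theta\mu P$ entrywise, then equality holds for some $\xi$.*

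PROOF. By (1), $L$ is a computable constant times $e^{\Phi(P)}\prod_z(\xi G)(z)^{|D|\mu(z)}$. The vector $(1-\theta)\xi G$ is a distribution. By Gibbs' inequality, the product over $z$ is at most its value when this distribution is $\mu/\|\mu\|_1$. That value is attained by
$$\xi=\frac{\mu-\theta\mu P}{(1-\theta)\|\mu\|_1},$$
which is a distribution when $\mu\ge\theta\mu P$. □

## 4. MODEL ESTIMATION PROBLEM

We treat exact estimation in Section 4.1, hardness of approximation in Section 4.2, and algorithms in Section 4.3.

### 4.1 Hardness of exact estimation

**Theorem 3.** *For all fixed rational $p_c,p_s\in(0,1)$, the decision version of the model estimation problem is $\exists\mathbb R$-complete. It remains so for every fixed number $n\ge3$ of rows, with at most two clicks per trail.*

The proof has two parts. We show that pairs of clicks can prescribe the distribution of the walk after a given number of steps. We then show that such prescriptions can express arithmetic.

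Let $\sigma=(m-1,2)$ and $h(z)=d(z,\sigma)$. We call $P$ *monotone at* $z\ne\sigma$ if every move from $z$ of positive probability decreases $h$. We call it monotone at $\sigma$ if $P(\sigma,\sigma)=1$.

A *test* consists of a slot $a$, an integer $0<k<h(a)$, and a rational distribution $\pi$ on
$$\{b:\ h(b)=k,\ d(a,b)=h(a)-k\}.$$
The chain *passes* the test if it is monotone at every slot reachable from $a$, and the walk from $a$ has distribution $\pi$ after $h(a)-k$ steps.

**Lemma 4.** *For every test and every $P$,*
$$K\log\big((1-\theta)g(a,\sigma)\big)+\sum_{b:\,\pi(b)>0}\pi(b)\log\frac{g(a,b)}{\pi(b)}\le0,$$
*with equality if and only if $P$ passes the test.*

PROOF. Let $V(z)=K\theta^{h(z)}$ if $h(z)<k$, and $V(z)=(K+1)\theta^{h(z)}$ otherwise. Since $(K+1)\theta<K$, the value $V(z)$ is strictly decreasing in $h(z)$.

Let $r(\sigma)=K(1-\theta)$, let $r(z)=\theta^k$ when $h(z)=k$, and let $r(z)=0$ elsewhere. Then $V-\theta PV\ge r$, with equality at $z$ exactly when $P$ is monotone at $z$. Multiply by row $a$ of $G$ and divide by $\theta^{h(a)}$. This gives
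$$K+1\ \ge\ K(1-\theta)g(a,\sigma)+\sum_{b:\,\pi(b)>0}g(a,b),$$
and equality requires monotonicity at every slot reachable from $a$. The claimed inequality now follows from $\log u\le u-1$. Equality there further requires $g(a,b)=\pi(b)$ on the support of $\pi$.

If $P$ is monotone at every slot reachable from $a$, then $(1-\theta)g(a,\sigma)=1$, and $g(a,b)$ is the probability of being at $b$ after $h(a)-k$ steps. Hence equality holds exactly when $P$ passes. □

**Lemma 5.** *For fixed $n\ge3$, it is $\exists\mathbb R$-hard to decide whether some chain passes all tests in a given list, even when a common denominator for each test is given in unary.*

PROOF. We reduce from ETR-INV. An instance is a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$. Deciding whether it has a solution with all variables in $[1/2,2]$ is $\exists\mathbb R$-complete [2, Theorem 7].

*Rescaling.* For a small $\epsilon>0$, represent each variable $x$ by $X=1+\epsilon x$, and introduce a variable $O$ with value $1$. We use *range*, *sum*, and *inversion* constraints.

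- Each variable gets the range constraint $1+\epsilon/2\le X\le1+2\epsilon$.
- The equation $x=1$ becomes the sum constraint $X+X=(2+2\epsilon)O$.
- The equation $x+y=z$ becomes the sum constraints $X+Y=2U$ and $Z+O=2U$, with a new variable $U$.
- The equation $xy=1$ becomes the sum constraint $X+X'=(2-2\epsilon-\epsilon^2)O$, with a new variable $X'$, and the inversion constraint $(1-2\epsilon-\epsilon^2-X')(Y-1)=\epsilon^2$.

The new system is equivalent to the old one. Order its $J$ constraints so that the last is a range constraint, and set $T=3J$ and $\epsilon=1/(30T)$. In any solution, all variables lie in $[1-5\epsilon,1+2\epsilon]$.

*Times and labels.* Let $m=T+3$. For $0\le\tau\le T$ and $r\in\{0,1,2\}$, call the slot $(\tau+2-r,r)$ "row $r$ at time $\tau$". This slot has $h=T+2-\tau$.

Changing a chain at slots unreachable from the starts of the tests affects no test. So we may assume that the chain is monotone everywhere. Between times $\tau-1$ and $\tau$, it drops from row 0 to row 1 with some probability $\alpha_\tau$, drops from row 1 to row 2 with some probability $\beta_\tau$, and otherwise keeps its row. These probabilities can be chosen independently in $[0,1]$. A test prescribes the distribution of the row at one time, given the row at an earlier time.

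Each time $\tau$ receives a variable as its *label* and a *multiplier* $B_\tau$. Time 0 has label $O$ and multiplier $T$. Constraint $j$, for $0\le j<J$, occupies the times $s+1,s+2,s+3$, where $s=3j$. With $N=T+s+2<2T$, these times are labeled as follows.

| Constraint | Labels | Multipliers |
|---|---|---|
| range of $X$ | $O,\ X,\ O$ | $(1+\epsilon/2)N,\ N,\ (1+2\epsilon)N$ |
| $X+Y=\lambda Z$ | $X,\ Y,\ Z$ | $N-1,\ N,\ N+1$ |
| inversion on $X',Y$ | $X',\ O,\ Y$ | $N,\ N,\ (1+\epsilon)N$ |

*Copy tests.* If $\tau<\tau'$ have the same label, then $B_\tau<B_{\tau'}$. For each such pair, add a test that starts in row 1 at time $\tau$. It requires row 1 at time $\tau'$ with probability $B_\tau/B_{\tau'}$, and row 2 otherwise.

Times $0$ and $T$ are both labeled $O$, so these tests force all $\beta_\tau<1$. We can therefore define the positive nondecreasing sequence
$$t_\tau=T\Big/\prod_{i=1}^{\tau}(1-\beta_i).$$
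The probability of staying in row 1 from time $\tau$ to time $\tau'$ is $t_\tau/t_{\tau'}$. Thus the copy tests say exactly that $t_\tau/B_\tau$ depends only on the label of $\tau$. We take this number as the value of the label. Then $O=1$, and the range constraints hold because $t$ is nondecreasing.

*Sum tests.* For a constraint $X+Y=\lambda Z$, use three one-step tests from row 0 to impose
$$\alpha_{s+1}=\frac1{N-1},\qquad \alpha_{s+2}=\frac{1/N}{1-1/(N-1)},\qquad\alpha_{s+3}=0.$$
A walk in row 0 at time $s$ is then in row 1 at time $s+3$ with probability
$$\frac1{N-1}\cdot\frac{t_{s+1}}{t_{s+3}}+\frac1N\cdot\frac{t_{s+2}}{t_{s+3}}=\frac{X+Y}{(N+1)Z}.$$
Add a test requiring this walk to have row distribution
$$\Big(1-\tfrac1{N-1}-\tfrac1N,\quad \tfrac\lambda{N+1},\quad \tfrac1{N-1}+\tfrac1N-\tfrac\lambda{N+1}\Big)$$
at time $s+3$. This is a distribution because $\lambda\le2+2\epsilon\le2(N+1)/N$. The test holds exactly when $X+Y=\lambda Z$.

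*Inversion tests.* For an inversion constraint, let $\epsilon'=\epsilon/(2+2\epsilon)$. Add two tests of two steps each, starting in row 0 at times $s$ and $s+1$. Their row distributions are $(\frac12,\frac12-\epsilon,\epsilon)$ and $(\frac12,\frac12-\epsilon',\epsilon')$, respectively. They say that
$$(1-\alpha_{s+1})(1-\alpha_{s+2})=\tfrac12,\qquad \alpha_{s+3}=\alpha_{s+1},\qquad\alpha_{s+1}\beta_{s+2}=\epsilon,\qquad\alpha_{s+2}\beta_{s+3}=\epsilon'.\tag{2}$$
Write $X'=1-\epsilon(2+\epsilon+x)$ and $Y=1+\epsilon y$, so that the inversion constraint reads $xy=1$. We have $\beta_{s+2}=1-X'$ and $\beta_{s+3}=1-1/((1+\epsilon)Y)$. The last two equations of (2) therefore give
$$\frac1{\alpha_{s+1}}=2+\epsilon+x,\qquad\frac1{\alpha_{s+2}}=2+\frac{2y}{1+\epsilon y}.\tag{3}$$
The first equation of (2) is equivalent to $(1/\alpha_{s+1}-2)(1/\alpha_{s+2}-2)=2$. By (3), this is $(\epsilon+x)y=1+\epsilon y$, that is, $xy=1$.

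Hence a chain that passes all the tests yields a solution of the system.

*The converse.* Given a solution, let $t_\tau$ be $B_\tau$ times the value of the label of $\tau$. This sequence is nondecreasing on the three times of a range constraint, by that constraint. It is nondecreasing on the three times of an inversion constraint, because $X'<1<Y$. At every other step,
$$\frac{B_\tau}{B_{\tau-1}}\ge\frac{T+\tau}{T+\tau-1}\ge1+15\epsilon\ge\frac{1+2\epsilon}{1-5\epsilon},$$
so $t_\tau\ge t_{\tau-1}$ there too. Thus $\beta_\tau=1-t_{\tau-1}/t_\tau$ lies in $[0,1)$.

Choose the $\alpha_\tau$ as prescribed by the sum tests and by (2) and (3), and set the remaining ones to zero. The values in (3) lie in $(0,1/2)$ because $x,y>0$. The resulting chain passes all tests.

There are $O(T^2)$ tests, and each has a common denominator of magnitude $T^{O(1)}$. □

PROOF OF THEOREM 3. For membership, introduce variables for the entries of $\xi$, $P$, and $G$, and for the partial products in $L$. Impose the constraints defining a model, the equation $(I-\theta P)G=I$, and $L\ge\Lambda$. This is a system of polynomial size.

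For hardness, take the tests of Lemma 5. For a test with common denominator $q$, put into $D$ a total of $qK$ copies of $(a,\sigma)$ and $q\pi(b)$ copies of each $(a,b)$. By Lemma 4,
$$e^{\Phi(P)}\le\Lambda_0:=\prod_{\text{tests}}\Big((1-\theta)^{-qK}\prod_{b:\,\pi(b)>0}\pi(b)^{q\pi(b)},\Big)$$
with equality exactly when $P$ passes every test.

Apply Lemma 2 with $\mu(\sigma)=K^3$, with $\mu=K^r$ on the other slots of rows $r=0,1,2$, and with $\mu=1$ on any further rows. Set $\Lambda=C\Lambda_0$. If $L^*\ge\Lambda$, then some chain passes every test.

Conversely, suppose that some chain passes every test. We may take it monotone on the first three rows and absorbing at all other slots. Then $\mu\ge\theta\mu P$, because $\theta(K^r+K^{r-1})\le K^r$ and $\theta(K^3+K^2+K)\le K^3$. So $L^*=\Lambda$. □

### 4.2 Hardness of approximation

**Theorem 6.** *Fix rational $p_c,p_s\in(0,1)$, an integer $n\ge2$, and $\gamma>0$. On grids with $n$ rows, it is NP-hard to approximate $L^*$ within a factor $2^{S^{1-\gamma}}$, even with at most two clicks per trail.*

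We reduce from maximum independent set, which is NP-hard [8]. Let $H$ be a graph on $\{1,\dots,k\}$, with $k\ge2$, edge set $E$, and independence number $\operatorname{ind}(H)$. We write each edge as $pq$ with $p<q$.

The trails will force the walk to move to the right along the first two rows, changing rows only rarely. To first order, the likelihood determines how often the walk changes rows within certain pairs of columns, but not in which of the two columns. This choice affects the second-order term, which will encode $H$.

**The instance.** Let $M=3k+1$ and $m=M+1$, and write $u_i=(i,0)$ and $v_i=(i,1)$. We divide the moves out of these slots into three kinds.

- The *straight* move goes to the right, or is the self-loop if $i=M$.
- The *rungs* are $u_i\to v_i$ for $i\in\{3p-1,3p\}$ and $v_i\to u_i$ for $i\in\{3p-2,3p-1\}$, where $1\le p\le k$. Their probabilities are $\delta_i$ and $\delta'_i$, respectively. Where there is no such rung, the symbol stands for zero.
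- All other moves are *stray*. The sum of their probabilities is $R$.

Let $\Delta_r$ be the sum of the probabilities of the non-straight moves out of row $r$, and let $\Delta=\Delta_0+\Delta_1$. In this subsection we multiply $g(a,b)$ by $1-\theta$ whenever $b$ is in the last column. This only changes the constant in Lemma 2.

Let $\eta=k^{-\kappa}$ for a sufficiently large integer constant $\kappa$. The notation $\tilde O(\cdot)$ hides factors polynomial in $k$ and $\log(1/\eta)$, the polynomial depending only on $\theta$. Thus each $\tilde O(\sqrt\eta)$ term below can be made smaller than any given constant by the choice of $\kappa$. Set
$$c=\frac{\theta(1-\theta)}2,\qquad W_0=\Big\lceil\frac{3|E|+1}{c(1-\theta)^2}\Big\rceil,\qquad W=W_0+|E|,$$
$$w_p=1+\sum_{q:\,pq\in E}(q-p-1),\qquad w'_q=\sum_{p:\,pq\in E}(q-p).$$
For now we allow pairs to have rational weights, and let $\Phi$ be the weighted sum of the terms $\log g(a,b)$. The pairs are as follows.

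1. The pair $(u_0,u_M)$ has weight $W_0$, and $(v_0,v_M)$ has weight 1.
2. Each edge $pq$ contributes $(u_0,u_{3p})$, $(u_{3p},u_{3q-2})$, and $(u_{3q-2},u_M)$, each with weight 1.
3. For each $p$, the pair $(u_{3p-1},v_{3p})$ has weight $W\eta$, and $(v_{3p-2},u_{3p-1})$ has weight $\eta$. We denote their $g$-values by $g_p$ and $g'_p$.
4. For each $p$, the pair $(u_{3p},u_{3p+1})$ has weight $\theta^2\eta w_p$, and $(v_{3p-2},v_{3p-1})$ has weight $\theta^2\eta w'_p$.

Let $\Phi_0$ be the contribution of the pairs in items 1 and 2.

**Lemma 7.** *Every chain satisfies $\Phi_0\le-c\,(\min(\Delta_0,1)+\min(\Delta_1,1))$.*

PROOF. Let $\bar\Delta_r=\min(\Delta_r,1)$. Consider slots $a,b$ in row $r$, with $b$ to the right of $a$. If $b$ is in the last column, then $g(a,b)\le1$. Otherwise, being at $b$ after $d(a,b)+j$ steps with $j\ge1$ requires a non-straight move. The straight walk of that length uses each move at most $j$ times, so this event has probability at most $j\bar\Delta_r$. In either case,
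$$\log g(a,b)\le\bar\Delta_r/(1-\theta)^2.$$

Now let $a,b$ be the two ends of row $r$. Being at $b$ at both times $M$ and $M+1$ requires all $M+1$ straight moves of the row. This has probability at most $e^{-\Delta_r}\le1-\bar\Delta_r/2$. Hence
$$1-g(a,b)\ge\theta(1-\theta)\big(2-P^M(a,b)-P^{M+1}(a,b)\big)\ge c\bar\Delta_r,$$
and so $\log g(a,b)\le-c\bar\Delta_r$. Summing these bounds and using the definition of $W_0$ proves the lemma. □

We next expand $\Phi$ around the straight chain. Define
$$s_p=1-(1-\delta_{3p-1})(1-\delta_{3p}),\qquad s'_p=1-(1-\delta'_{3p-2})(1-\delta'_{3p-1}).$$
For columns $a<b$, let $Q[a,b]=\sum_{a\le i\le j\le b}\delta_i\delta'_j$, and put
$$Q=W_0Q[0,M]+\sum_{pq\in E}\big(Q[0,3p]+Q[3p,3q-2]+Q[3q-2,M]\big)+\sum_{j\le i}\delta'_j\delta_i.$$

**Lemma 8.** *If $\Delta=\tilde O(\eta)$, then*
$$\Phi_0\le\sum_p\big(W\log(1-s_p)+\log(1-s'_p)\big)+\theta^2Q-cR+\tilde O(\eta R+\eta^3),\tag{4}$$
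*with equality when $R=0$. Moreover,*
$$g_p=s_p-\delta_{3p-1}\delta'_{3p-1}+\tilde O(\eta R+\eta^3),\qquad g'_p=s'_p+\tilde O(\eta R+\eta^3),\tag{5}$$
$$\log g(u_{3p},u_{3p+1})=-\delta_{3p}+\tilde O(R+\eta^2),\qquad\log g(v_{3p-2},v_{3p-1})=-\delta'_{3p-2}+\tilde O(R+\eta^2).\tag{6}$$

PROOF. Fix the transitions out of any further rows, and regard $g(a,b)$ as a function of the $O(k)$ non-straight probabilities. On stochastic matrices, each partial derivative of order $j$ of $P^t(a,b)$ is at most $(2t)^j$ in absolute value. So the derivatives of $g(a,b)$ of order $j\le3$ are $O(m^j)$. For pairs within one row, $g=1$ at the origin. For these pairs the derivatives of $\log g$ are therefore $\tilde O(1)$ in the region considered.

Suppose first that $R=0$. A walk from $u_a$ to $u_b$ uses an even number of rungs. Walks with no rung contribute $\prod_{a\le i<b}(1-\delta_i)$ to $g$. Walks that descend at column $i$ and return at column $j$ take two extra steps, and contribute $\theta^2\delta_i\delta'_j(1+\tilde O(\eta))$. All other walks contribute $\tilde O(\eta^3)$. Hence
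$$\log g(u_a,u_b)=\sum_{a\le i<b}\log(1-\delta_i)+\theta^2Q[a,b]+\tilde O(\eta^3).$$
The same holds in row 1, with $\delta$ and $\delta'$ exchanged. This gives (4), with equality, and (6).

Walks with one rung contribute $\delta_{3p-1}(1-\delta'_{3p-1})+(1-\delta_{3p-1})\delta_{3p}$ to $g_p$, and contribute $s'_p$ to $g'_p$. All other walks for these pairs use at least three rungs. This gives (5).

Now restore the stray probabilities. Each of the quantities in the lemma changes by its linear Taylor term at the origin in those probabilities, plus $\tilde O(\eta R)$. This already gives (6). Since $\Phi_0$ vanishes at the origin, Lemma 7 shows that each of its partial derivatives there is at most $-c$. This gives (4). Finally, $g_p$ and $g'_p$ vanish when a single stray move is the only non-straight move available. Their linear terms in the stray probabilities are therefore zero, which gives (5). □

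For $x,y\in\{0,1\}^k$, let $P_{x,y}$ be the chain with no stray moves, with all slots of further rows absorbing, and with
$$(\delta_{3p-1},\ \delta_{3p},\ \delta'_{3p-2},\ \delta'_{3p-1})=\frac\eta{1+\eta}\,(x_p,\ 1-x_p,\ 1-y_p,\ y_p).$$

**Lemma 9.** *Both $\max_P\Phi(P)$ and $\max_{x,y}\Phi(P_{x,y})$ equal*
$$\Phi(P_{0,0})+\theta^2\eta^2\big(\operatorname{ind}(H)+\tilde O(\sqrt\eta)\big).$$

PROOF. Let $P$ be any chain with $\Phi(P)\ge\Phi(P_{0,0})$.

*First order.* By Lemma 8,
$$\Phi(P_{0,0})=k(W+1)(\eta\log\eta-\eta)+\tilde O(\eta^2)\ge-\tilde O(\eta).$$
The pairs in items 3 and 4 have total weight $\tilde O(\eta)$, and $g\le1/(1-\theta)$. So $\Phi_0(P)\ge-\tilde O(\eta)$, and Lemma 7 gives $\Delta=\tilde O(\eta)$. As $R\le\Delta$, Lemma 8 now yields
$$\Phi(P)\le\sum_p\big(W(\eta\log g_p-g_p)+(\eta\log g'_p-g'_p)\big)-cR+\tilde O(\eta^2).$$
Let $\psi(r)=r-1-\log r\ge0$. Comparing with $\Phi(P_{0,0})$, we obtain
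$$cR+\eta\sum_p\big(W\psi(g_p/\eta)+\psi(g'_p/\eta)\big)=\tilde O(\eta^2).$$
Therefore $R=\tilde O(\eta^2)$, and each of $g_p,g'_p,s_p,s'_p$ equals $\eta+\tilde O(\eta^{3/2})$. Define $x,y\in[0,1]^k$ by
$$x_p=\frac{\delta_{3p-1}}{\delta_{3p-1}+\delta_{3p}},\qquad y_p=\frac{\delta'_{3p-1}}{\delta'_{3p-2}+\delta'_{3p-1}}.$$
Then
$$(\delta_{3p-1},\ \delta_{3p},\ \delta'_{3p-2},\ \delta'_{3p-1})=\eta\,(x_p,\ 1-x_p,\ 1-y_p,\ y_p)+\tilde O(\eta^{3/2}).$$

*Second order.* We compute $Q/\eta^2$ up to $\tilde O(\sqrt\eta)$. Below, "const" denotes terms that depend only on $H$ and $\theta$. We have
$$\eta^{-2}Q[0,M]=\binom k2+\sum_px_py_p,\qquad \eta^{-2}\sum_{j\le i}\delta'_j\delta_i=\binom k2+k.$$
For an edge $pq$, we have $\delta'_{3p}=\delta_{3q-2}=0$. So its three terms in $Q$ count each product in $Q[0,M]$ at most once. They omit exactly the products $\delta_i\delta'_j$ with $i<3p<j$ or $i<3q-2<j$. By inclusion and exclusion, the omitted products sum to $\eta^2$ times
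$$(p-1+x_p)(k-p)+(q-1)(k-q+y_q)-(p-1+x_p)(k-q+y_q).$$
This expression equals $(q-p)(x_p+y_q)-x_py_q+\text{const}$. Hence
$$\eta^{-2}Q=W\sum_px_py_p+\sum_{pq\in E}\big(x_py_q-(q-p)(x_p+y_q)\big)+\text{const}+\tilde O(\sqrt\eta).$$

By (5),
$$\log g_p=\log s_p-\eta x_py_p+\tilde O(\eta^{3/2}),\qquad\log g'_p=\log s'_p+\tilde O(\eta^2).$$
By (6), the pairs in item 4 contribute
$$\theta^2\eta^2\Big(\sum_p(w_px_p+w'_py_p)+\text{const}\Big)+\tilde O(\eta^{5/2}).$$
Add these to (4), and substitute the definitions of $w_p$ and $w'_p$. With $\varphi(s)=\log(1-s)+\eta\log s$, we get
$$\Phi(P)\le\sum_p\big(W\varphi(s_p)+\varphi(s'_p)\big)+\theta^2\eta^2\big(f(x,y)+\text{const}\big)+\tilde O(\eta^{5/2}),\tag{7}$$
where
$$f(x,y)=\sum_px_p-\sum_{pq\in E}x_p(1-y_q)-A\sum_px_py_p,\qquad A=W(\theta^{-2}-1)\ge1.$$
The same computation applies to every $P_{x,y}$, and gives equality in (7). These chains have $s_p=s'_p=\eta/(1+\eta)$, which is the maximizer of $\varphi$. Since $f(0,0)=0$, it remains to show that the maximum of $f$ on $[0,1]^{2k}$ is $\operatorname{ind}(H)$ and is attained at a Boolean point.

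*The maximum of $f$.* As $f$ is multilinear, its maximum is attained at a Boolean point. At such a point, let $I$ be the set of $p$ such that $x_p=1$, $y_p=0$, and $y_q=1$ for every edge $pq$. The terms of $f$ containing $x_p$ sum to 1 if $p\in I$, and to at most 0 otherwise. So $f\le|I|$. The set $I$ is independent, since an edge $pq$ inside it would give both $y_q=1$ and $y_q=0$.

Conversely, if $x$ is the indicator of an independent set and $y=1-x$, then $f(x,y)$ is the size of that set. □

PROOF OF THEOREM 6. Choose $\kappa$ so that the $\tilde O(\sqrt\eta)$ errors in Lemma 9 are at most $1/10$, and so that $\theta(1+\eta)\le1$. Multiply all weights by a positive integer $Z$ that clears their denominators. This gives a multiset $D$.

Apply Lemma 2 with $\mu(u_M)=\mu(v_M)=K$ and $\mu=1$ elsewhere. Every $P_{x,y}$ satisfies $\mu\ge\theta\mu P_{x,y}$. The rational number $L_0=Ce^{Z\Phi(P_{0,0})}$ is computable in time polynomial in $S$. By Lemmas 2 and 9,
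$$\Big|\frac{\log(L^*/L_0)}{Z\theta^2\eta^2}-\operatorname{ind}(H)\Big|\le\frac1{10}.$$
We have $S\le Zk^{O(1)}$. We may assume $\gamma<1$, and so we can choose $Z=k^{O(1/\gamma)}$ with $S^{1-\gamma}\le Z\theta^2\eta^2/10$. An approximation of $L^*$ within $2^{S^{1-\gamma}}$ then determines $\operatorname{ind}(H)$ by rounding. □

### 4.3 Algorithms for estimation

We first observe that the exponent of $S$ in Theorem 6 cannot be raised above 1.

**Lemma 10.** *For fixed $p_c,p_s\in(0,1)$ and any grid, a model with likelihood at least $2^{-O(S)}L^*$ can be found in polynomial time.*

PROOF. Let $\xi$ be the empirical distribution of the first clicks, and let $P$ choose uniformly among the at most five available moves. We have $\xi G\ge\xi$. By Gibbs' inequality, the product of the first-click factors in (1) is at least $(1-\theta)^S$ times its value in any other model. Each factor $(G-I)(a,b)$ is at least $(\theta/5)^{1+d(a,b)}$ in this model, and at most $1/(1-\theta)$ in every model. □

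On a single row, dynamic programming with rounding does much better.

**Theorem 11.** *Fix rational $p_c,p_s\in(0,1)$. Given an instance with one row and a rational $\varepsilon\in(0,1)$, a model with likelihood at least $(1-\varepsilon)L^*$ can be found in time polynomial in $S$ and $1/\varepsilon$.*

PROOF. Let $F(\xi,\theta P)$ be the likelihood with the constant prefactors in (1) removed. It is a power series with nonnegative coefficients in the entries of $\xi$ and $\theta P$. Let $(\xi^*,P^*)$ be an optimal model.

*Stability.* The function $\omega(u)=\log F(\xi^*,e^u\theta P^*)$ is convex for $u<\log(1/\theta)$, being the logarithm of a sum of exponentials. The model in the proof of Lemma 10 shows that $\omega(0)\ge-O(S^2)$. At $u_0=\frac12\log(1/\theta)$, each factor of $F$ is at most $1/(1-\sqrt\theta)$, so $\omega(u_0)\le O(S)$. Convexity gives
$$\omega(-u)\ge\omega(0)-O(uS^2)\qquad\text{for }u\ge0.\tag{8}$$

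*Local form of the likelihood.* Let $l_i,o_i,r_i$ be the probabilities of moving left, staying, and moving right at slot $i$. Taking terms with out-of-range indices to be zero, define
$$f_i=\frac{\theta r_i}{1-\theta o_i-\theta l_if_{i-1}},\qquad \lambda_i=(\lambda_{i-1}+\xi_i)f_i,$$
$$e_i=\frac{\theta l_i}{1-\theta o_i-\theta r_ie_{i+1}},\qquad\rho_i=(\rho_{i+1}+\xi_i)e_i.\tag{9}$$
By first-step analysis, $f_i$ is the expectation of $\theta^t$, where $t$ is the hitting time of $i+1$ from $i$. The same holds for $e_i$ and $i-1$. All four quantities lie in $[0,1]$. With $q_i=\theta(o_i+l_if_{i-1}+r_ie_{i+1})$, the strong Markov property gives
$$(\xi G)(i)=\frac{\lambda_{i-1}+\xi_i+\rho_{i+1}}{1-q_i},\qquad(G-I)(i,i)=\frac{q_i}{1-q_i},$$
$$G(a,b)=\frac{f_a\cdots f_{b-1}}{1-q_b}\quad(a<b),\qquad G(a,b)=\frac{e_a\cdots e_{b+1}}{1-q_b}\quad(a>b).$$
Thus $F$ is a product of one factor for each slot $i$. This factor depends only on quantities indexed by $i-1,i,i+1$, and is nondecreasing in $f,\lambda,e,\rho$.

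*The algorithm.* Let $0<\zeta<1/2$ and $N=\lceil3m/(\theta\zeta)\rceil$. A *table* consists of a model whose entries are multiples of $1/N$, together with numbers $f_i,\lambda_i,e_i,\rho_i\in[0,1]$ that are multiples of $N^{-4}$ and satisfy (9) with $\le$ in place of $=$. Its *value* is the above product, evaluated at these numbers.

By induction, the numbers in a table are at most the true quantities for its model. Hence the value of a table is at most the value of $F$ at its model. A table of maximum value can be found by dynamic programming from left to right. The state records the entries of two consecutive slots and the partial sum of the $\xi_i$, so there are $N^{O(1)}$ states. We output the model of this table.

*A good table exists.* Round each permitted entry of $(1-\zeta)\xi^*$ and $(1-\zeta)P^*$ up to a positive multiple of $1/N$. By the choice of $N$, each vector still has total mass at most 1. Distribute the remaining mass to obtain a model $(\tilde\xi,\tilde P)$.

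Fill in the table by evaluating (9) recursively, rounding down each time. Every nonzero right-hand side is at least $\theta/(2N^2)$, so each rounding loses at most a factor $1-\zeta$.

Let primes denote the true quantities for $(\tilde\xi,\tilde P)$ when $\theta$ is replaced by $\theta'=(1-\zeta)^2\theta$. Induction in (9) gives
$$f_i\ge\frac{f'_i}{1-\zeta},\qquad\lambda_i\ge\lambda'_i,\qquad e_i\ge\frac{e'_i}{1-\zeta},\qquad\rho_i\ge\rho'_i.$$
So the value of the table is at least
$$F(\tilde\xi,\theta'\tilde P)\ge(1-\zeta)^SF\big(\xi^*,(1-\zeta)^3\theta P^*\big)\ge e^{-O(\zeta S^2)}F(\xi^*,\theta P^*),$$
where the last step is (8). Taking $\zeta$ to be a sufficiently small constant multiple of $\varepsilon/S^2$ completes the proof. □

## 5. CONCLUSIONS

With fixed common click and stop probabilities and an estimated initial distribution, the difficulty of fitting a scan model appears as soon as the page has a second row. One row admits an FPTAS. On two rows, approximation within $2^{S^{1-\gamma}}$ is NP-hard. On three rows, the exact problem is $\exists\mathbb R$-complete. The exact complexity on one and two rows remains to be determined, as does the complexity when the scan is required to start at the top-left slot.
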